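\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\tq}{\tilde q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Observer-less Global Tracking of Lossless Lagrangian Systems:\\
Counterexamples for a Fixed Filter\\ and a Short Proof for an Adaptive One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lor\'ia's paper arXiv:1307.4659 asserts that a PD controller
with feedforward, in which a linear filter replaces the velocity, achieves uniform
global asymptotic tracking for frictionless Lagrangian systems. That theorem is
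false. We give a periodic solution that contradicts it and can be checked by
substitution. We then give one system with two degrees of freedom, and one
reference, for which every choice of positive gains leaves an unbounded solution.
The global conclusion is recovered if one extra scalar state adjusts the bandwidth
of the filter. The resulting controller is nonlinear and has three more tuning
constants, which must meet thresholds independent of the initial state. The
hypotheses on the plant and the reference are the original ones (uniformly bounded
and positive inertia, the usual Coriolis properties, a bounded reference with two
bounded derivatives), and the proof is a short computation with a strict Lyapunov
function. Finally, we show that the original extension to systems driven through a
chain of integrators also fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a fully actuated mechanical system without friction,
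\begin{equation}\label{plant}
D(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,\qquad q,u\in\R^n,
\end{equation}
with symmetric inertia matrix $D$, Coriolis matrix $C$ and potential force $g$, all
continuously differentiable. The task is to follow a reference $q_d(t)$ when only
$q$ is measured. One asks for uniform global asymptotic stability, where ``global''
covers the initial state of the controller as well as that of the plant.

A natural approach is to replace the velocity by a filtered derivative of the
position. This gives global set-point regulation \cite{Kelly,BN} and semiglobal
tracking \cite{LO}. Global tracking is known for one degree of freedom, with a
nonlinear filter \cite{L96}, and in the presence of viscous friction \cite{NH}.
Without friction, Romero, Ortega and Sarras \cite{ROS} obtain global exponential
tracking by means of a speed observer based on \cite{AOV}. Lor\'ia
\cite[Theorem~4]{L13}, following \cite{Lacc}, states that no observer is needed: the
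controller of \cite{LO} is claimed to be global under one inequality on its gains.
The claim is repeated, for instance, in the survey \cite{Berkane}.\footnote{All
statement and equation numbers refer to \cite{L13}. We have not compared the
hypotheses of the later journal article \cite{L16}. Theorem~\ref{thm:no} below
applies to the controller \eqref{ctrl} whatever condition is put on its gains.}

A simpler proof of this statement cannot be given, because the statement is false;
we know of no earlier counterexample. We show that it cannot be repaired by
retuning, and then give a short proof of two substitutes. The first keeps the
hypotheses and the global conclusion, but adapts the pole of the filter. The second
keeps the controller, but is semiglobal.

Several of our tools are borrowed. The closest negative result is that of Zhao, Zhu
and Guo \cite{ZZG}, who use a radially symmetric inertia and exact circular motions
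to rule out global regulation by PID control with scalar gains and measured velocity.
Proposition~\ref{prop:ex} and Theorem~\ref{thm:chain} use solutions of the same kind.
Theorem~\ref{thm:no} combines classical averaging with the shooting form of
Wa\.zewski's principle \cite{Waz}. In the positive result, dividing a Lyapunov
function by a gain that is updated on line is the dynamic scaling of Praly
\cite{Praly}, which is also used in \cite{AOV,ROS}. Normalized position--momentum
cross terms are standard in robot control; see \cite{WRK}.

Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:two} treats
\eqref{plant}, and Section~\ref{sec:chain} treats added integrators.
Section~\ref{sec:disc} locates the error in the original argument and lists what
remains open, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and the induced
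matrix norm. In the examples $\R^2$ is identified with $\mathbb C$, with inner
product $\ip{v_1}{v_2}=\operatorname{Re}(\bar v_1v_2)$.

\begin{definition}
The origin of $\dot x=f(t,x)$ is uniformly globally asymptotically stable (UGAS) if
it is uniformly stable and, for all $R,\epsilon>0$, there are $R',T>0$, independent
of $t_\circ\ge0$, such that $|x(t_\circ)|\le R$ implies $|x(t)|\le R'$ for
$t\ge t_\circ$ and $|x(t)|\le\epsilon$ for $t\ge t_\circ+T$.
\end{definition}

The only nonlinear stability criterion that we need is Lyapunov's.

\begin{lemma}[{\cite[Theorem 4.9]{Khalil}}]\label{lem:lyap}
Let $f$ be continuous, locally Lipschitz in $x$, and $f(t,0)\equiv0$. Suppose that a
$C^1$ function $V$ satisfies $\alpha_1(x)\le V(t,x)\le\alpha_2(x)$ and
$\dot V(t,x)\le-\alpha_3(x)$ for all $(t,x)$, where the $\alpha_j$ are continuous and
positive definite and $\alpha_1$ is radially unbounded. Then the origin is UGAS.
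\end{lemma}

In all our examples $C$ is the Christoffel matrix of $D$, defined by
\begin{equation}\label{chris}
2v_3^\top C(q,v_1)v_2=v_3^\top(\partial_{v_1}D)v_2+v_3^\top(\partial_{v_2}D)v_1
-v_1^\top(\partial_{v_3}D)v_2 ,
\end{equation}
where $\partial_v$ is the directional derivative. Then $D\ddot q+C\dot q$ is the
Euler--Lagrange expression of $\frac12\dot q^\top D\dot q$. It is immediate from
\eqref{chris} that $C(q,v_1)v_2=C(q,v_2)v_1$ and that $\dot D-2C(q,\dot q)$ is skew
symmetric.

\section{Relative-degree-2 systems}\label{sec:two}

\subsection{Problem statement and results}

We work under the hypotheses of \cite[Assumption 1 and Definition 5]{L13}.\footnote{The
first item is written there as $d_m\le|D(q)|\le d_M$, but it is used in the form given
here. Our counterexamples satisfy both forms.}

\begin{assumption}\label{ass}
There are positive constants $d_m,d_M,k_c,k_\delta$ such that, for all values of the
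arguments,
\begin{enumerate}
\item $d_mI\le D(q)\le d_MI$;
\item $|C(q,v_1)|\le k_c|v_1|$ and $C(q,v_1)v_2=C(q,v_2)v_1$;
\item $\dot D-2C(q,\dot q)$ is skew symmetric;
\item $q_d$ is of class $C^2$ and $|q_d(t)|,|\dot q_d(t)|,|\ddot q_d(t)|\le k_\delta$.
\end{enumerate}
\end{assumption}

Let $\tq=q-q_d$. For positive constants $a,b,k_p,k_d$, the controller in question is
\begin{subequations}\label{ctrl}
\begin{align}
\dot q_c&=-a\vartheta,\qquad \vartheta=q_c+b\tq,\label{filter}\\
u&=-k_p\tq-k_d\vartheta+D(q)\ddot q_d+C(q,\dot q_d)\dot q_d+g(q).\label{law}
\end{align}
\end{subequations}
Theorem 4 of \cite{L13} asserts that $z=(\tq,\dot\tq,q_c)=0$ is UGAS whenever
Assumption~\ref{ass} holds and
\begin{equation}\label{old}
\frac{k_db}{2a}>k_ck_\delta .
\end{equation}

\begin{proposition}\label{prop:ex}
Let $n=2$, $g=0$, and
\[
D(q)=\Big(9-\frac{8}{1+|q|^2}\Big)I,\qquad q_d(t)=i\e^{it},\qquad
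a=\tfrac12,\quad b=5,\quad k_p=3,\quad k_d=1 .
\]
Then Assumption~\ref{ass} and \eqref{old} hold, and the closed loop \eqref{plant},
\eqref{ctrl} has the solution $q=\e^{it}$, $q_c=(1+3i)\e^{it}$, along which
$|\tq|\equiv\sqrt2$. Hence \cite[Theorem 4]{L13} is false.
\end{proposition}

\begin{proof}
Formula \eqref{chris} gives the complex product
$C(q,v_1)v_2=8\bar q\,v_1v_2/(1+|q|^2)^2$. Since $2|q|\le1+|q|^2$,
Assumption~\ref{ass} holds with $d_m=1$, $d_M=9$, $k_c=4$, $k_\delta=1$, and
\eqref{old} reads $5>4$. Along the proposed solution $\tq=(1-i)\e^{it}$ and
$\vartheta=(6-2i)\e^{it}$, so $\dot q_c=(-3+i)\e^{it}=-a\vartheta$. Also $D(q)=5I$ and
$C(q,v)v=2\e^{-it}v^2$. The left side of \eqref{plant} is therefore $(-5-2)\e^{it}$,
while
\[
u=\big[-3(1-i)-(6-2i)-5i+2\big]\e^{it}=-7\e^{it}.\qedhere
\]
\end{proof}

One might hope to save the claim by strengthening \eqref{old}, say by taking $a$
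large. This is impossible, even for an arbitrarily small reference.

\begin{theorem}\label{thm:no}
There is a smooth system \eqref{plant} with $n=2$ and $g=0$, satisfying items 1--3 of
Assumption~\ref{ass}, with the following property. For every reference
$q_d(t)=\delta\e^{it}$, $\delta>0$, and all constants $a,b,k_p,k_d>0$, the closed loop
\eqref{plant}, \eqref{ctrl} has a solution on $[0,\infty)$ along which $q$ and $q_c$
are bounded and $|\dot q(t)|\to\infty$.
\end{theorem}

So the controller has to change. We keep the control law \eqref{law} and the DC gain
$\beta=b/a$ of the filter, and we write the filter as
\begin{equation}\label{filter2}
\dot x_c=a(\tq-x_c),\qquad \vartheta=\beta a(\tq-x_c).
\end{equation}
For constant $a$ this is exactly \eqref{filter}, with $q_c=-bx_c$. We now let $a$ vary
according to
\begin{equation}\label{adapt}
a=a_0+\e^{\rho},\qquad
\dot\rho=\mu|\tq-x_c|^2-\frac{\sigma\tanh\rho}{\sqrt{1+|\tq|^2}},\qquad\rho\in\R .
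\end{equation}

\begin{theorem}\label{thm:yes}
Let Assumption~\ref{ass} hold, and let $k_p,k_d,\beta>0$ satisfy
\begin{equation}\label{new}
k_d\beta>k_ck_\delta .
\end{equation}
There are $a_*,\mu_*,\sigma_*>0$, depending only on $d_m,d_M,k_c,k_\delta,k_p$ and
$k_d\beta$, such that for $a_0\ge a_*$, $\mu\ge\mu_*$ and $0<\sigma\le\sigma_*$ the
origin $(\tq,\dot\tq,x_c,\rho)=0\in\R^{3n+1}$ of the closed loop \eqref{plant},
\eqref{law}, \eqref{filter2}, \eqref{adapt} is UGAS.
\end{theorem}

This solves the problem posed in \cite[Definition 5]{L13} without an observer and
without restricting any initial condition. Note that \eqref{new} is weaker than
\eqref{old}. The same computation gives the following version of the semiglobal result
of \cite{LO}, in which only the bandwidth depends on the initial state.

\begin{corollary}\label{cor:semi}
Let Assumption~\ref{ass} hold, and let $k_p,k_d,\beta>0$ satisfy \eqref{new}. For each
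$R>0$ there is $a_R$ with the following property. If $a\ge a_R$ is constant and
$b=\beta a$, there are $\Gamma,\alpha>0$ such that every solution of \eqref{plant},
\eqref{ctrl} with $|z(t_\circ)|\le R$ satisfies
$|z(t)|\le\Gamma|z(t_\circ)|\e^{-\alpha(t-t_\circ)}$ for $t\ge t_\circ\ge0$.
\end{corollary}

By Theorem~\ref{thm:no}, $a_R$ cannot in general be chosen independently of $R$.

\subsection{Proof of Theorem \ref{thm:no}}\label{sec:no}

We build an inertia matrix for which the unit circle is an unstable closed geodesic,
and along which the feedforward term exerts a positive mean torque.

\medskip\noindent{\bf The plant.} Choose smooth functions $F>0$ and $h$ on
$(0,\infty)$ such that
\[
\begin{array}{lll}
F(r)=r^2, & h(r)=0 & \text{if } |r-1|\ge\frac12,\\[1mm]
F(r)=1+(r-1)^2,\quad & h(r)=(r-1)^2\quad & \text{if } |r-1|\le\frac14 .
\end{array}
\]
Write $q=r\e^{i\theta}$, put $\varphi=\theta+h(r)$, and define $D$ by
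\begin{equation}\label{metric}
\dot q^\top D(q)\dot q=\dot r^2+F(r)\dot\varphi^2 .
\end{equation}
Then $D=I$ for $|r-1|\ge\frac12$, and we set $D(0)=I$. Thus $D$ is smooth, positive
definite, and constant outside a compact set, so items 1--3 of Assumption~\ref{ass}
hold with $C$ given by \eqref{chris}. Also $D=I$ on the unit circle.

Let $J=F(r)\dot\varphi$. In the coordinates $(r,\varphi)$ we have
$\partial_\varphi q=iq$ and $\partial_rq=q/r-h'(r)iq$. Lagrange's equations
$D\ddot q+C\dot q=u$ therefore read
\begin{equation}\label{polar}
\ddot r=\frac{F'(r)}{2F(r)^2}J^2+\ip{u}{\partial_rq},\qquad \dot J=\ip{u}{iq}.
\end{equation}

\medskip\noindent{\bf The mean torque.} The control \eqref{law} does not depend on
$\dot q$. Hence $\ip{u}{iq}$ is a smooth function $\tau(t,r,\varphi,q_c)$, which is
$2\pi$-periodic in $t$ and in $\varphi$. Let $\tau_1(t,\varphi,q_c)$ be its value at
$r=1$. We claim that
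\begin{equation}\label{mean}
\frac1{2\pi}\int_0^{2\pi}\tau_1(t,\varphi,q_c)\,d\varphi=\delta^2
\qquad\text{for all } t,\ q_c .
\end{equation}
Indeed, at $q=\e^{i\varphi}$ we have
\[
u=-(k_p+k_db)q+\big[(k_p+k_db)q_d-k_dq_c+\ddot q_d\big]+C(q,\dot q_d)\dot q_d .
\]
The first term exerts no torque. The bracket does not depend on $\varphi$, so its
torque has mean zero. For the last term, apply the second equation of \eqref{polar}
to the straight line through $q$ with constant velocity $v$, along which the force is
$C(q,v)v$. On a straight line $r\ddot\theta=-2\dot r\dot\theta$. Since $F(1)=1$,
$F'(1)=h'(1)=0$ and $h''(1)=2$, we get at $r=1$
\[
\ip{C(q,v)v}{iq}=\dot J=\ddot\theta+2\dot r^2=2\ip vq^2-2\ip vq\ip v{iq}.
\]
The mean of this over the unit circle is $|v|^2$. Taking $v=\dot q_d$ proves
\eqref{mean}.

\medskip\noindent{\bf Growth of $J$.} By \eqref{mean}, the smooth function
$S(t,\varphi,q_c)=\int_0^\varphi[\tau_1(t,\phi,q_c)-\delta^2]\,d\phi$ is periodic in
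$\varphi$ as well as in $t$. Since $\dot\varphi=J/F$,
\begin{equation}\label{avg}
\frac d{dt}\Big(J-\frac SJ\Big)=\Big[\tau-\frac{\tau_1-\delta^2}{F(r)}\Big]
-\frac{\partial_tS+\partial_{q_c}S\,\dot q_c}{J}+\frac{S\tau}{J^2}.
\end{equation}
The bracket equals $\delta^2$ when $r=1$. Take $q_c(0)=0$. As long as
$|r-1|\le\frac14$, equation \eqref{filter} gives $|q_c|\le b(2+\delta)$, so
$(t,r,\varphi,q_c)$ stays in a compact set modulo the periods. Hence there is $K\ge1$,
independent of the solution, such that during this time, whenever $J\ge1$,
\begin{equation}\label{K}
|S|\le K,\qquad|\ip u{\partial_rq}|\le K,\qquad
\frac d{dt}\Big(J-\frac SJ\Big)\ge\delta^2-K|r-1|-\frac KJ .
\end{equation}
Fix $\epsilon\in(0,\frac14)$ with $K\epsilon\le\delta^2/4$. Then fix $J_*\ge K$ with
$K/J_*\le\delta^2/4$ and $\epsilon J_*^2>2K$. Consider the initial states
\[
r(0)=r_0\in[1-\epsilon,1+\epsilon],\quad\dot r(0)=0,\quad\varphi(0)=0,\quad
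J(0)=J_*+3,\quad q_c(0)=0 .
\]
While $|r-1|\le\epsilon$ and $J\ge J_*$ we have $|S/J|\le1$, and integrating \eqref{K}
gives
\begin{equation}\label{growth}
J(t)\ge J_*+1+\tfrac12\delta^2t .
\end{equation}
In particular $J$ cannot fall to $J_*$. So \eqref{growth} holds for as long as the
solution stays in the annulus $|r-1|\le\epsilon$. There is no finite escape inside the
annulus, because $u$ is bounded there and the kinetic energy has derivative
$\ip u{\dot q}$.

\medskip\noindent{\bf One solution stays in the annulus.} Let $I_+$ be the set of $r_0$
for which, for some $t$, we have $r(t)>1+\epsilon$ and $r>1-\epsilon$ on $[0,t]$. Let
$I_-$ be the set for which, for some $t$, we have $r(t)<1-\epsilon$ and $r<1+\epsilon$
on $[0,t]$. These sets are disjoint, and they are open in $[1-\epsilon,1+\epsilon]$ by
continuous dependence on initial conditions.

Suppose that a solution first meets the boundary of the annulus at a time $t_1\ge0$,
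with $r(t_1)=1\pm\epsilon$. Then $\pm\dot r(t_1)\ge0$. Since $F^2<2$ there,
\eqref{polar}, \eqref{K} and \eqref{growth} give
\[
\pm\ddot r(t_1)\ge\tfrac12\epsilon J_*^2-K>0 .
\]
So the solution crosses the boundary, and $r_0\in I_\pm$. In particular
$1\pm\epsilon\in I_\pm$, so both sets are nonempty. An interval is connected, so some
$r_0$ belongs to neither. The corresponding solution never meets the boundary. It is
defined for all $t\ge0$, its $q$ and $q_c$ are bounded, and $J\to\infty$ by
\eqref{growth}. By \eqref{metric}, $J^2\le F(r)d_M|\dot q|^2$, so $|\dot q|\to\infty$.
\qed

\begin{remark}
Appending decoupled unit masses gives counterexamples for every $n\ge2$. The proof
also covers the positive diagonal gain matrices of \cite[Remark 2]{L13}. The state
$q_c$ is still bounded, and \eqref{mean} still holds because $\ip{Gq}{iq}$ has mean
zero on the unit circle for every symmetric matrix $G$.
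\end{remark}

\subsection{Proofs of Theorem \ref{thm:yes} and Corollary \ref{cor:semi}}

Put $k=k_d\beta$ and $\kappa=k_ck_\delta$, so that $k>\kappa$, and let
\[
v=\dot\tq,\qquad w=\tq-x_c,\qquad y=aw,\qquad x=(\tq,v,w),\qquad
\nu=\sqrt{1+|\tq|^2},\qquad\psi=\tq/\nu .
\]
By item 2 of Assumption~\ref{ass}, the closed loop \eqref{plant}, \eqref{law},
\eqref{filter2} is
\begin{equation}\label{err}
D(q)\dot v=-[C(q,\dot q)+C(q,\dot q_d)]v-k_p\tq-ky,\qquad\dot w=v-y,
\end{equation}
whether or not $a$ is constant. With $M=9k^2/d_m$ and a small $\varepsilon>0$, define
\begin{gather*}
U=\tfrac12v^\top Dv+\tfrac12k_p|\tq|^2+\varepsilon\psi^\top Dv-2kw^\top v+M|w|^2,\\
W=U+\tfrac12ka|w|^2,\qquad Q=|v|^2+|y|^2+|\tq|^2/\nu .
\end{gather*}
Both results follow from one estimate.

\begin{lemma}\label{lem:key}
There are positive constants $\varepsilon,\lambda,L,c_1,c_2$ and $a_*\ge1$, depending
only on $d_m,d_M,k_c,k_\delta,k_p,k$, such that for every $C^1$ function
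$a(t)\ge a_*$,
\begin{equation}\label{bounds}
c_1|x|^2\le U\le W\le c_2a|x|^2,\qquad W\le c_2\nu Q,
\end{equation}
and, along the solutions of \eqref{err},
\begin{equation}\label{key}
\dot W\le-3\lambda Q+L|w|^2U+\tfrac12k\dot a|w|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Below, $c,c',c''$ depend only on the listed constants. Since
$2k|w||v|\le\frac18d_m|v|^2+\frac89M|w|^2$ and $|\psi|\le|\tq|$, the function $U$ lies
between two positive multiples of $|x|^2$ when $\varepsilon$ is small. For $a\ge1$ we
have $|x|^2\le\nu Q$ and $a|w|^2\le Q$. This gives \eqref{bounds}.

Next we use $\dot D=C(q,\dot q)+C(q,\dot q)^\top$, together with $|\psi|\le1$,
$|\dot\psi|\le|v|$ and $|\psi|^2\le|\tq|^2/\nu$. The terms of $W$ have the derivatives
\begin{align*}
\tfrac d{dt}\big[\tfrac12v^\top Dv+\tfrac12k_p|\tq|^2\big]
 &=-ky^\top v-v^\top C(q,\dot q_d)v\ \le\ -ky^\top v+\kappa|v|^2,\\
\tfrac d{dt}\big[\tfrac12ka|w|^2\big]&=ky^\top(v-y)+\tfrac12k\dot a|w|^2,\\
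\tfrac d{dt}\big[-2kw^\top v+M|w|^2\big]&=-2kv^\top(v-y)+2w^\top E,
 \qquad E:=M(v-y)-k\dot v,\\
\tfrac d{dt}\big[\psi^\top Dv\big]
 &=\dot\psi^\top Dv+\psi^\top\big[C(q,\dot q)^\top v-C(q,\dot q_d)v-k_p\tq-ky\big]\\
 &\le(d_M+k_c)|v|^2+|\psi|\,(2\kappa|v|+k|y|)-k_p|\tq|^2/\nu\\
 &\le c(|v|^2+|y|^2)-\tfrac12k_p|\tq|^2/\nu .
\end{align*}
In the first three lines, the terms quadratic in $(v,y)$ add up to
\[
-k|v-y|^2-(k-\kappa)|v|^2\le-\tfrac13(k-\kappa)(|v|^2+|y|^2).
\]
Decrease $\varepsilon$ so that $\varepsilon c\le(k-\kappa)/6$, and put
$5\lambda=\min\{(k-\kappa)/6,\ \varepsilon k_p/2\}$. Then
\[
\dot W\le-5\lambda Q+2w^\top E+\tfrac12k\dot a|w|^2 .
\]
By \eqref{err}, $d_m|\dot v|\le k_c|v|^2+2\kappa|v|+k_p|\tq|+k|y|$. Since
$\nu\le1+|\tq|^2$, it follows that
\[
|E|^2\le c'\big(|v|^4+|v|^2+|y|^2+|\tq|^2\big)\le c'(|v|^2+\nu)Q\le c''(1+U)Q .
\]
Young's inequality gives $2w^\top E\le\lambda Q+L(1+U)|w|^2$ with $L=c''/\lambda$.
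Finally, $L|w|^2\le LQ/a^2\le\lambda Q$ if $a\ge a_*:=\max\{1,\sqrt{L/\lambda}\}$.
This proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
Take $a_*$ from Lemma~\ref{lem:key}, $\mu_*=L$ and $\sigma_*=\lambda/c_2$. Consider
\[
V=\e^{-\rho}W+\frac{\lambda}{2\mu}\rho^2 .
\]
Put $W_0=U+\frac12ka_0|w|^2$, so that $U\le W_0\le W\le c_2\nu Q$. Since
$\dot a=\e^\rho\dot\rho$, we have $\frac12k\dot a|w|^2-\dot\rho W=-\dot\rho W_0$. Hence
\eqref{key} and \eqref{adapt} give
\[
\dot W-\dot\rho W\le-3\lambda Q+L|w|^2U-\mu|w|^2W_0+\frac{\sigma W_0}{\nu}
\le-2\lambda Q .
\]
Moreover $a\ge\e^\rho$, so $\rho|w|^2\le\e^\rho|w|^2\le\e^{-\rho}|y|^2\le\e^{-\rho}Q$.
Therefore
\begin{align*}
\dot V&=\e^{-\rho}(\dot W-\dot\rho W)+\lambda\rho|w|^2
-\frac{\lambda\sigma}{\mu\nu}\,\rho\tanh\rho\\
&\le-\lambda\e^{-\rho}Q-\frac{\lambda\sigma}{\mu\nu}\,\rho\tanh\rho .
\end{align*}
The right side is a continuous negative definite function of $(x,\rho)$ alone. By
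\eqref{bounds},
\[
c_1\e^{-\rho}|x|^2+\frac\lambda{2\mu}\rho^2\le V\le
c_2(1+a_0\e^{-\rho})|x|^2+\frac\lambda{2\mu}\rho^2 .
\]
Both bounds are positive definite. The lower one is radially unbounded, since on a
sublevel set first $\rho$ and then $x$ is bounded. Lemma~\ref{lem:lyap} applies, and
$(x,\rho)$ is a fixed invertible linear function of $(\tq,\dot\tq,x_c,\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:semi}]
Let $a\ge a_*$ be constant. Where $W\le\lambda a^2/L$ we have $L|w|^2U\le\lambda Q$,
so Lemma~\ref{lem:key} gives $\dot W\le-2\lambda Q\le-2\lambda W/(c_2\nu)$. This
sublevel set is thus forward invariant. On it $\nu$ is bounded, so $W$ decays
exponentially, uniformly in $t_\circ$. By \eqref{bounds} so does $x$, and hence $z$.
Since $w=\tq+q_c/b$, for $b\ge1$ we have $W\le c_2a|x|^2\le3c_2a|z|^2$. It suffices
to take $a_R=\max\{a_*,\ 1/\beta,\ 3c_2LR^2/\lambda\}$.
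\end{proof}

\section{Systems with relative degree $m+2$}\label{sec:chain}

Theorems 5 and 6 of \cite{L13} assert UGAS when the input acts through $m\ge1$
integrators,
\[
D(q)\ddot q+C(q,\dot q)\dot q+g(q)=\xi_1,\qquad
\dot\xi_1=\xi_2,\quad\dots,\quad\dot\xi_m=u,
\]
and $u$ is produced by a cascade of linear filters with scalar gains. In addition to
Assumption~\ref{ass}, they require $q_d$ to be an unforced motion, $C$ to be bounded
and Lipschitz in $q$, and $\partial g/\partial q$ to be bounded. All of this holds for
the plant \eqref{metric} with $g=0$ and $q_d\equiv0$.

In this case the feedforward terms vanish, and the equations of the controller are
linear with constant scalar coefficients. The force $\xi_1$ is one of the states. So
the closed loop has the form
\begin{equation}\label{chain}
D(q)\ddot q+C(q,\dot q)\dot q=H\chi,\qquad\dot\chi=A\chi+Bq,\qquad\chi\in\mathbb C^N,
\end{equation}
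with $A\in\R^{N\times N}$, $B\in\R^{N\times1}$ and $H\in\R^{1\times N}$. In the
notation of \cite{L13}, $\chi$ consists of $\vartheta_0-b_0q$, the $\xi_j$, and the
sums $q_{cj}+\zeta_j$. The error state used there is an invertible linear function of
$(q,\dot q,\chi)$. The next theorem therefore shows that the conclusions of both
theorems fail, for every $m\ge1$ and all gains.

\begin{theorem}\label{thm:chain}
For the inertia matrix \eqref{metric} and any real $A,B,H$, either the origin of
\eqref{chain} is not asymptotically stable, or \eqref{chain} has a nonconstant
periodic solution.
\end{theorem}

\begin{proof}
For $\eta>0$ consider the linear system
\begin{equation}\label{lin}
\eta\ddot q=H\chi,\qquad\dot\chi=A\chi+Bq .
\end{equation}
Its characteristic polynomial is $p_\eta(s)=s^2\det(sI-A)-Z(s)/\eta$, where
$Z(s)=H\operatorname{adj}(sI-A)B$ has degree at most $N-1$. For $|q|<\frac12$, system
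\eqref{chain} coincides with \eqref{lin} for $\eta=1$. We may thus assume that $p_1$ is
Hurwitz. In particular $Z(0)\ne0$.

The three leading coefficients of $p_\eta$ do not depend on $\eta$. Hence neither do
the sums $\sum s_j$ and $\sum s_j^2$ over its roots. If $p_\eta$ is Hurwitz, then
\[
\sum|s_j|^2=2\sum(\operatorname{Re}s_j)^2-\sum s_j^2
\le2\Big(\sum s_j\Big)^2-\sum s_j^2 ,
\]
a bound independent of $\eta$. But $\prod|s_j|=|Z(0)|/\eta\to\infty$ as $\eta\to0$. So
$p_\eta$ is not Hurwitz for small $\eta$. By continuity of the roots, $p_\eta$ has a
root $i\omega$ with $\omega$ real for some $\eta\in(0,1)$, and $\omega\ne0$ because
$Z(0)\ne0$.

The corresponding mode of \eqref{lin} has $q\ne0$, since otherwise it would also be a
mode for $\eta=1$. By linearity, for every $r>0$ system \eqref{lin} has a periodic
solution with $q=r\e^{i\omega t}$ and $H\chi=-\eta\omega^2q$. By \eqref{polar}, the
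force that sustains this circular motion in the nonlinear plant is
$-\frac{F'(r)}{2r}\omega^2q$. The function $F'(r)/(2r)$ equals $1$ at $r=\frac12$ and
$0$ at $r=1$, so it equals $\eta$ at some $r$ in between. For this radius the periodic
solution of \eqref{lin} also solves \eqref{chain}.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

The argument of \cite{L13} breaks down in the proof of its Lemma 3. Inequalities (21)
and (22) there assert that $|\dot\vartheta|\le\Delta^*$, and hence that
\[
b|\dot\tq|\le\Delta^*+a|\vartheta|,
\]
for all large $a$, with $\Delta^*$ independent of the initial state and of the length
of the time interval. The filter is linear, however, so a bound on $\dot\vartheta$ must
scale with its input. Along the solution of Theorem~\ref{thm:no}, $\vartheta$ is
bounded while $\dot\tq$ is not, and no such $\Delta^*$ exists.

The underlying obstacle is that a fixed stable filter turns bounded positions into a
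bounded force, however fast the motion is. A non-constant inertia can confine
arbitrarily fast motions to a bounded region, where the feedforward term keeps
supplying energy. The update law \eqref{adapt} detects such motions through the lag
$\tq-x_c$ and raises the bandwidth in response.

Three questions are not settled here. First, we give no global replacement for the
results on relative degree $m+2$. Second, our counterexamples need $n\ge2$ and use
inertia matrices designed for the purpose. They do not decide whether \eqref{ctrl},
with suitable gains, is global for $n=1$ or for a particular manipulator. Third,
Theorem~\ref{thm:no} concerns \eqref{ctrl} only. It does not exclude every controller
with linear dynamics and a globally Lipschitz control law.

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass} alone, no choice of constant gains makes \eqref{ctrl} a
global tracking controller. Under the damping condition $k_db/a>k_ck_\delta$, it is
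semiglobal as the bandwidth grows. Under the same condition, the update law
\eqref{adapt} with suitably chosen constants makes the closed loop uniformly globally
asymptotically stable, and a strict Lyapunov function is available in closed form.

\end{document}
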